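# The Curse of Covariate Shift, Revisited: One Bounded Quantity and Directional Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang (2024) proved a dichotomy for covariates that move by gradient ascent on the risk of a fixed linear model. In regression they align exponentially fast with the unlearned signal. In classification they align, at rate $O(\log^2T/T^2)$, with a direction that carries no signal. The classification theorem is the difficult half, and its proof propagates two envelope inequalities along a nonlinear recursion. We give a short, self-contained proof. After a common factor is extracted from the updates, a single quantity is seen to fall when it is large and to rise when it is small. It therefore stays between two positive constants, and the rate follows. The same argument reduces the original initial condition to a sign condition, allows larger step sizes, and identifies the exact constant in the rate.

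## 1. Introduction

A model fitted under one covariate distribution may be tested under another. If an adversary selects the test distribution by moving covariates toward higher risk, the shifted data may expose what the model has missed. They may also be useless for further learning. Liang (2024) showed that the first outcome occurs for the square loss and the second for the logistic loss.

The square loss leads to a linear iteration that can be solved explicitly. The logistic loss leads to a nonlinear recursion in two variables, which accounts for nearly all of the technical work in that paper. Our goal is the following.

> *Derive the directional convergence theorem for classification, at full strength, from one elementary fact: the model's logit times the true probability of the label it predicts stays bounded away from zero and infinity in absolute value.*

### 1.1 Background and Literature Review

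**The envelope argument.** The closest work, and the only earlier proof we know, is Liang (2024). It introduces a Lyapunov ratio and two envelopes for it, and shows that a narrow region defined by the envelopes is invariant. Inside this region the two logits are monotone, and a further chain of limit arguments gives their growth rates. The argument takes four lemmas and assumes that the trajectory enters the region.

We keep several of its ingredients: the reduction to two scalars, the observation about their signs, and the product $w_t$ below, which is Liang's lower envelope. Liang also shows that a large value of this product forces negative increments, and uses a lower bound on it to obtain logarithmic growth. What we add is a factorization through which the same product controls the increments in both directions, together with the observation that crude constant bounds on it suffice. The upper envelope, the Lyapunov ratio, the invariance estimates and the monotonicity of the logits are then unnecessary.

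**Drift and directional convergence.** Bounding a sequence by combining a restoring drift with bounded steps is a standard idea; see Hajek (1982) for a stochastic version. Directional convergence is also well studied for gradient descent on the *parameters* of a logistic model, for example by Ji and Telgarsky (2018). That problem is convex, whereas the present one is not. Our proofs invoke no result from any of these papers.

### 1.2 Problem Setup

Covariates and parameters lie in the Hilbert space $\ell^2_{\mathbb N}$. Let $\theta^\star$ be the Bayes optimal parameter and $\theta^{(0)}\ne\theta^\star$ the current model. Write $\sigma(z)=1/(1+e^{-z})$, so that $\sigma'(z)=\sigma(z)\sigma(-z)\le 1/4$.

**Models and risks.** Let $\mathcal U(x)$ be the expected loss of the prediction $f=\langle x,\theta^{(0)}\rangle$ at the covariate $x$. In regression, $y\mid x\sim N(\langle x,\theta^\star\rangle,1)$ and the loss is $(f-y)^2$, so
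$$\mathcal U(x)=1+\langle x,\theta^\star-\theta^{(0)}\rangle^2 .$$
In classification, $y\mid x\sim\mathrm{Bernoulli}(\sigma(\langle x,\theta^\star\rangle))$ and the loss is $\log(1+e^f)-fy$, so
$$\mathcal U(x)=\log\big(1+e^{\langle x,\theta^{(0)}\rangle}\big)-\sigma(\langle x,\theta^\star\rangle)\,\langle x,\theta^{(0)}\rangle .$$

**Adversarial dynamics.** A particle starts at a point $x_0$, typically drawn from the training distribution $\mu^{(0)}$. It moves with a fixed step size $\gamma>0$ according to
$$x_{t+1}=x_t+\gamma\nabla\mathcal U(x_t). \tag{1}$$
We track
$$a_t=\langle x_t,\theta^{(0)}\rangle,\qquad b_t=\langle x_t,\theta^\star-\theta^{(0)}\rangle,\qquad s_t=a_t+b_t=\langle x_t,\theta^\star\rangle .$$
Thus $a_t$ is the model's logit and $s_t$ is the true logit. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $x_0,\theta^{(0)},\theta^\star$ and $\gamma$, but not on time.

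## 2. Main Results

### 2.1 Adversarial Covariate Shifts: The Two Limiting Directions

Liang's blessing and curse directions are
$$\Delta_{\rm b}=\frac{\theta^\star-\theta^{(0)}}{\|\theta^\star-\theta^{(0)}\|},\qquad
\Delta_{\rm c}=-\frac{\|\theta^{(0)}\|}{\|\theta^\star\|}\,\Delta_{\rm b}+\frac{\|\theta^\star-\theta^{(0)}\|}{\|\theta^\star\|}\,\frac{\theta^{(0)}}{\|\theta^{(0)}\|}.$$
When $0\neq\theta^{(0)}\perp\theta^\star-\theta^{(0)}$, the vectors $\Delta_{\rm c}$ and $\theta^\star/\|\theta^\star\|$ form an orthonormal basis of $\mathrm{span}\{\theta^{(0)},\theta^\star\}$.

We record the regression result for completeness. Its statement and its short proof are both Liang's.

**Theorem 1 (Regression: directional convergence).** *In the regression setting, suppose $b_0\neq0$. Then*
$$1-\Big|\Big\langle \frac{x_T}{\|x_T\|},\Delta_{\rm b}\Big\rangle\Big|=O\Big(\big(1+2\gamma\|\theta^\star-\theta^{(0)}\|^2\big)^{-2T}\Big).$$

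The classification result is our subject.

**Theorem 2 (Classification: directional convergence).** *In the classification setting, suppose $0\ne\theta^{(0)}\perp\theta^\star-\theta^{(0)}$, and put*
$$r=\frac{\|\theta^\star-\theta^{(0)}\|^2}{\|\theta^{(0)}\|^2}>0,\qquad \eta=\gamma\|\theta^{(0)}\|^2 .$$
*Assume that $\eta<4$, and that $a_{t_0}\neq0$ and $a_{t_0}b_{t_0}\le0$ at some time $t_0\ge 0$. Then, as $T\to\infty$,*
$$0\le 1-\Big|\Big\langle \frac{x_T}{\|x_T\|},\Delta_{\rm c}\Big\rangle\Big|=O\Big(\frac{\log^2T}{T^2}\Big). \tag{2}$$
*More precisely, this quantity equals $(1+o(1))\dfrac{\log^2T}{2r\eta^2T^2}$.*

**Remark 3.** Liang's classification theorem asserts (2) under the same orthogonality condition and two further hypotheses. The step size must satisfy $\eta<\frac1{2(2+r)}$. Also, at some time $t_0$, the values $a=a_{t_0}$ and $s=s_{t_0}$ must satisfy
$$a>c,\qquad s<0,\qquad \frac{ae^{s}}{1-e^{2s}}<1,\qquad a\,\sigma(s)\ge\frac{1+1/a}{1+r+1/a},$$
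where $c>1$ is a sufficiently large constant. The first two inequalities already give $a_{t_0}>0>b_{t_0}$. Hence Theorem 2 contains the original theorem.

**Remark 4.** In the motivating case, $\theta^{(0)}$ is the minimum-norm best response to $\mu^{(0)}$, that is, the projection of $\theta^\star$ onto the closed span of $\mathrm{supp}(\mu^{(0)})$. Every $x_0\in\mathrm{supp}(\mu^{(0)})$ then has $b_0=0$, so Theorem 2 applies with $t_0=0$ whenever $a_0\ne0$. If $a_0=0$, the gradient vanishes and the particle never moves. In this case, therefore, every particle that moves converges in direction, with no assumption on its later trajectory.

### 2.2 Impact on the Learner

Liang's conclusion that the shift traps the next learner carries over to the weaker hypotheses, by the same reasoning.

**Corollary 5 (Classification: the learner is trapped).** *Let finitely many particles $x^1_T,\dots,x^n_T$ satisfy the hypotheses of Theorem 2. Take any sample with covariates among the points $x^i_T/\|x^i_T\|$ and labels in $\{0,1\}$. Let $\widehat\theta_T$ result from $K$ gradient descent steps of size $\alpha$ on its average logistic loss, started at $\theta^{(0)}$. For fixed $K$ and $\alpha$,*
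$$\lim_{T\to\infty}\langle\widehat\theta_T-\theta^{(0)},\theta^\star\rangle=0,\qquad
\liminf_{T\to\infty}\|\theta^\star-\widehat\theta_T\|\ge\frac{\|\theta^\star-\theta^{(0)}\|^2}{\|\theta^\star\|}>0 .$$

### 2.3 Intuition of the Proof

By symmetry we may take $a_t>0$. Set $w_t=a_t\sigma(s_t)$. Up to a common positive factor, the increments of $a_t$ and $s_t$ are
$$k_t-w_t\qquad\text{and}\qquad k_t-(1+r)w_t ,$$
where $k_t$ stays in a fixed interval $[\delta,1]$ with $\delta>0$.

When $w_t$ is large, both logits fall, and so does $w_t$. When $w_t$ is small, both rise, and so does $w_t$. In between, the logits may move in opposite directions, and this is the regime that the envelope argument analyzes. We need no such analysis, because one step from there changes $w_t$ by at most a constant factor.

Hence $w_t=\Theta(1)$. This makes the particle escape at linear speed, and $a_t\sigma(s_t)=\Theta(1)$ then forces $s_t=-\log t+O(1)$. The angle between $x_t$ and $\Delta_{\rm c}$ is therefore of order $(\log t)/t$. Appendix A gives the complete proof.

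## 3. Discussion and Future Work

The rate $\log^2T/T^2$ is exact, and it expresses the balance $a_t\sigma(s_t)=\Theta(1)$. Two restrictions remain.

**Larger steps.** The condition $\eta<4$ serves only to ensure that $a_t$ retains a fixed positive fraction of its value at each step. With larger steps it can change sign, and we do not treat that regime.

**Non-orthogonal models.** The orthogonality of $\theta^{(0)}$ and $\theta^\star-\theta^{(0)}$, assumed here as in the original theorem, makes $b_t$ monotone. The factorization does not depend on it, and may help with models estimated from finite samples.

## Appendix A. Proofs

### A.1 Proofs in Section 2.1

**Proof of Theorem 1.** Put $\lambda=1+2\gamma\|\theta^\star-\theta^{(0)}\|^2$. Each step of (1) multiplies the component of $x_t$ along $\Delta_{\rm b}$ by $\lambda$ and fixes the orthogonal component. Hence
$$1-\frac{|\langle x_T,\Delta_{\rm b}\rangle|}{\|x_T\|}\le1-\frac{\langle x_T,\Delta_{\rm b}\rangle^2}{\|x_T\|^2}\le\frac{\|x_0\|^2}{\lambda^{2T}\langle x_0,\Delta_{\rm b}\rangle^2}.\qquad\blacksquare$$

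**Proof of Theorem 2.** Differentiating $\mathcal U$ turns (1) into
$$x_{t+1}=x_t+\gamma\big[(\sigma(a_t)-\sigma(s_t))\,\theta^{(0)}-a_t\sigma'(s_t)\,\theta^\star\big]. \tag{3}$$
This map is odd in $x_t$, and a fixed shift of time does not affect the conclusions. We may therefore assume $t_0=0$ and $a_0>0\ge b_0$. Taking inner products of (3) with the orthogonal vectors $\theta^{(0)}$ and $\theta^\star-\theta^{(0)}$ gives
$$a_{t+1}=a_t+\eta\big[\sigma(a_t)-\sigma(s_t)-a_t\sigma'(s_t)\big],\qquad b_{t+1}=b_t-\eta r\,a_t\sigma'(s_t). \tag{4}$$
By Lemma 6 below, $a_T=\Theta(T)$ and $s_T=-\log T+O(1)$.

By (3), the component $x^\perp$ of $x_t$ orthogonal to $\mathrm{span}\{\theta^{(0)},\theta^\star\}$ is constant. Write $c_T=|\langle x_T,\Delta_{\rm c}\rangle|/\|x_T\|$. Since $\|x_T\|\ge a_T/\|\theta^{(0)}\|$, Pythagoras' theorem gives
$$0\le 1-c_T\le1-c_T^2=\frac{s_T^2/\|\theta^\star\|^2+\|x^\perp\|^2}{\|x_T\|^2}=O\Big(\frac{\log^2T}{T^2}\Big). \tag{5}$$
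This proves (2).

For the exact constant, note that $\sigma(a_t)-\sigma(s_t)\to1$ and $\Delta_{\rm c}\perp\theta^\star$. So (3) gives
$$\langle x_{t+1}-x_t,\Delta_{\rm c}\rangle\to\gamma\langle\theta^{(0)},\Delta_{\rm c}\rangle=\eta\sqrt r/\|\theta^\star\| .$$
Summing and using $c_T\to1$, we get $\|x_T\|\sim\eta\sqrt r\,T/\|\theta^\star\|$. The identity in (5) now yields $1-c_T\sim\frac12(1-c_T^2)\sim\log^2T/(2r\eta^2T^2)$. $\blacksquare$

### A.2 Technical Lemma for Section 2.1

**Lemma 6 (Growth of the logits).** *Let $r>0$ and $0<\eta<4$. Suppose $(a_t,b_t)$ follows (4), with $s_t=a_t+b_t$ and $a_0>0\ge b_0$. Then $a_t=\Theta(t)$ and $s_t=-\log t+O(1)$ as $t\to\infty$.*

**Proof.**

*Signs.* If $a_t>0\ge b_t$, then $\sigma(a_t)\ge\sigma(s_t)$. Since $0<\sigma'\le1/4$, (4) gives
$$a_{t+1}\ge(1-\eta/4)\,a_t>0,\qquad b_{t+1}<b_t. \tag{6}$$
By induction, (6) holds for all $t$. After discarding one step we may assume $b_0<0$. Put $\delta=(1-e^{b_0})/2>0$.

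*Factorization.* Both terms of the gradient contain the factor $\sigma(-s)$:
$$\sigma(a)-\sigma(s)=\frac{e^a-e^s}{(1+e^a)(1+e^s)}=\sigma(-s)\,\sigma(a)\,(1-e^{s-a}),\qquad a\sigma'(s)=\sigma(-s)\,a\sigma(s).$$
Define
$$h_t=\eta\,\sigma(-s_t)\in(0,\eta),\qquad k_t=\sigma(a_t)(1-e^{b_t})\in[\delta,1],\qquad w_t=a_t\sigma(s_t)>0 .$$
Then (4) becomes
$$a_{t+1}=a_t+h_t(k_t-w_t),\qquad s_{t+1}=s_t+h_t\big(k_t-(1+r)w_t\big),\qquad b_{t+1}=b_t-rh_tw_t. \tag{7}$$
We will also use that moving the argument of $\sigma$ by $v$ changes its value by a factor between $e^{-|v|}$ and $e^{|v|}$. This holds because $0<(\log\sigma)'<1$.

*Upper bound on $w_t$.* If $w_t\ge1$, then by (7) neither $a_t$ nor $s_t$ increases, so $w_{t+1}\le w_t$. If $w_t<1$, each increases by at most $\eta$, so $w_{t+1}\le(a_t+\eta)\,e^\eta\sigma(s_t)\le(1+\eta)e^\eta$. By induction,
$$w_t\le M:=\max\{w_0,\ (1+\eta)e^\eta\}\quad\text{for all }t .$$

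*Lower bound on $w_t$.* If $w_t\le\delta/(1+r)$, then by (7) neither $a_t$ nor $s_t$ decreases, so $w_{t+1}\ge w_t$. Otherwise, (6) and $s_{t+1}\ge s_t-\eta(1+r)M$ give $w_{t+1}\ge\rho w_t>\rho\delta/(1+r)$, where $\rho=(1-\eta/4)e^{-\eta(1+r)M}$. By induction,
$$w_t\ge\min\{w_0,\ \rho\delta/(1+r)\}>0\quad\text{for all }t .$$

*Rates.* Whenever $s_t\ge0$, we have $s_t\le a_t\le2w_t$. Thus $s_t\le2M$ for all $t$, and so $\sigma(-s_t)=\Theta(1)$. Since also $w_t=\Theta(1)$,
$$b_t-b_{t+1}=rh_tw_t=\Theta(1),\qquad a_te^{s_t}=\frac{w_t}{\sigma(-s_t)}=\Theta(1).$$
Hence $-b_t=\Theta(t)$ and $s_t=-\log a_t+O(1)$. By (7), $a_t\le a_0+\eta t$, so $-\log t-O(1)\le s_t\le 2M$. It follows that $a_t=s_t-b_t=\Theta(t)$, and then that $s_t=-\log t+O(1)$. $\blacksquare$

### A.3 Proofs in Section 2.2

**Proof of Corollary 5.** The gradient of the loss in $\theta$ at a sample $(x,y)$ is $(\sigma(\langle x,\theta\rangle)-y)\,x$, and the scalar factor has absolute value at most $1$. By Theorem 2 and $\Delta_{\rm c}\perp\theta^\star$,
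$$|\langle\widehat\theta_T-\theta^{(0)},\theta^\star\rangle|\le K\alpha\max_{i\le n}\frac{|\langle x^i_T,\theta^\star\rangle|}{\|x^i_T\|}\to0 .$$
Therefore
$$\|\theta^\star\|\,\|\theta^\star-\widehat\theta_T\|\ge\langle\theta^\star-\widehat\theta_T,\theta^\star\rangle\to\langle\theta^\star-\theta^{(0)},\theta^\star\rangle=\|\theta^\star-\theta^{(0)}\|^2.\qquad\blacksquare$$
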